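\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\MpQ}{M_{p,Q}}

\title{A short proof that diffusion preserves contraction\\
in diagonally weighted $L^p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Aminzare and Sontag: the
contraction rate of a Lipschitz vector field in a diagonally weighted $L^p$
norm, $1\le p\le\infty$, survives the addition of diagonal diffusion with
Neumann boundary conditions. The proof consists of one integration by parts and
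one triangle inequality. It applies to solutions that are differentiable in time
with respect to the norm, which is the property the original proof uses. An
appendix extends it to all jointly continuous solutions, and an example shows
that the estimate is false without some such regularity.
\end{abstract}

\section{Introduction}

We consider systems of $n$ reacting and diffusing species,
\[
u_t \;=\; F(u)+D\Delta u ,
\]
on a smooth bounded domain with no flux across the boundary, together with their
analogues on finite graphs. The vector field $F$ is Lipschitz, and the diffusion
matrix $D$ is diagonal and nonnegative.

Turing~\cite{Turing} observed that unequal diffusion rates can destabilize an
equilibrium that is stable for $\dot x=F(x)$. Aminzare and Sontag~\cite{AS}
found a condition on $F$ alone that excludes this. If $c$ is the logarithmic
Lipschitz constant of $F$ in a diagonally weighted $L^p$ norm, then the distance
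at time $t$ between two sufficiently regular solutions of the PDE is at most
$e^{ct}$ times their initial distance, whatever $D$ may be. Their proof develops
semi inner products and a second, ``strong'' logarithmic Lipschitz constant. It
bounds that constant for the Laplacian separately for $1<p<\infty$, $p=1$ and
$p=\infty$, and it concludes by subadditivity and Gronwall's inequality.

In this note, we replace these steps by the identity
\[
2w-hD\Delta w\;=\;\bigl[\,w+h(F(u)-F(v))\,\bigr]+\bigl[\,w-hw_t\,\bigr],
\qquad w=u-v,\quad h>0,
\]
which is a rearrangement of the equation. The left side has norm at least
$2\norm{w}$, by an integration by parts. The first bracket has norm at most
$(1+ch+o(h))\norm{w}$, by the definition of $c$. The second bracket is
$w(t-h)+o(h)$. Thus $e^{-ct}\norm{w(t)}$ cannot increase.

The saving comes from stepping backward in time. A forward step requires
information on $\norm{w+hD\Delta w}$. That information is only asymptotic as
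$h\to0$, and it is delicate where the norm is not smooth. A backward step
requires only $\norm{w}\le\norm{w-hD\Delta w}$, which is true for every $h>0$.
One may therefore smooth the norm, and pass to limits in $p$, with $h$ held
fixed.

The word ``solution'' needs some care. The definition in \cite{AS} asks for
smoothness in space and in time separately. Under that definition alone the
estimate is false, already for the heat equation (Section~\ref{sec:example}). We
prove it for solutions that are differentiable in time with respect to the norm,
and these are all the solutions to which the argument of \cite{AS} applies. The
Appendix, which is not needed for that case, shows that joint continuity also
suffices.

The closest related work, apart from \cite{AS}, is the theory of accretive
operators, and our ingredients are classical there. Lemma~\ref{lem:diffusion}
says that $-\Delta$ is accretive in $L^p$, and its proof by convex functions is
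in the spirit of Brezis and Strauss~\cite{BS}. Backward differences are used
with accretive operators by Kato~\cite{Kato} and by Crandall and
Liggett~\cite{CL}; see Bothe~\cite{Bothe} for a recent treatment that includes
reaction-diffusion systems. Splitting a vector into two halves is the usual way
to prove that logarithmic norms are subadditive, and it is so used in \cite{AS}.
Our contribution is to combine these ideas into a direct proof, which quotes
none of that theory and needs no existence theorem for the heat equation. Later
work on contraction for PDEs, such as \cite{AS2,SS}, retains the forward
derivative and the semi inner product, while \cite{CJB} works in Hilbert spaces.

\section{Weighted $L^p$ norms and logarithmic Lipschitz constants}

Fix $1\le p\le\infty$ and $Q=\diag(q_1,\dots,q_n)$ with all $q_i>0$. For
$x\in\R^n$ put $|x|_{p,Q}=\norm{Qx}_p$. Let $\Omega\subset\R^m$ be a bounded
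domain with smooth boundary and outward normal $\mathbf n$, and write
\[
\mathbf X=C(\bar\Omega,\R^n),\qquad
\mathbf Y=\bigl\{w\in C^2(\bar\Omega,\R^n):\
\partial w/\partial\mathbf n=0\text{ on }\partial\Omega\bigr\}.
\]
The norm on $\mathbf X$ is
\begin{equation}\label{eq:norm}
\norm{w}_{p,Q}
\;=\;\bigl|\,(\norm{w_1}_{L^p},\dots,\norm{w_n}_{L^p})\,\bigr|_{p,Q}
\;=\;\bigl\Vert\,|w(\cdot)|_{p,Q}\,\bigr\Vert_{L^p}.
\end{equation}
The two expressions agree, since both equal
$(\sum_i\int_\Omega|q_iw_i|^p)^{1/p}$ when $p<\infty$ and
$\max_{i,\omega}|q_iw_i(\omega)|$ when $p=\infty$. We use the first for the
diffusion and the second for the reaction.

\begin{definition}\cite{Soderlind}
Let $V\subseteq\R^n$ have at least two points, and let $F\colon V\to\R^n$ be
Lipschitz. Set
\[
\Lambda(h)=\sup_{x\ne y\in V}
\frac{|x-y+h(F(x)-F(y))|_{p,Q}}{|x-y|_{p,Q}},
\qquad
\MpQ[F]=\lim_{h\to0^+}\frac{\Lambda(h)-1}{h}.
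\]
The number $\MpQ[F]$ is the \emph{logarithmic Lipschitz constant} of $F$.
\end{definition}

The limit exists and is finite because $\Lambda$ is a finite convex function on
$\R$ with $\Lambda(0)=1$. For a matrix $A$, the constant of the map $x\mapsto Ax$
on $\R^n$ is the logarithmic norm $\mu_{p,Q}(A)$.

\section{Main Result}\label{sec:main}

Our subject is the Neumann problem
\begin{equation}\label{eq:pde}
u_t=F(u)+D\Delta u\quad\text{in }\bar\Omega,
\qquad
\frac{\partial u}{\partial\mathbf n}=0\quad\text{on }\partial\Omega .
\end{equation}

\begin{assumption}\label{as:pde}
The map $F\colon V\to\R^n$ is Lipschitz, $D=\diag(d_1,\dots,d_n)$ with all
$d_i\ge0$, and $\Omega$ is a bounded domain with smooth boundary.
\end{assumption}

In \cite{AS} it is also assumed that $V$ is convex, $F$ is $C^2$ and $d_i>0$. We
do not need these conditions. We write $u(t)$ for $u(\cdot,t)$.

\begin{definition}\label{def:solution}
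As in \cite{AS}, a \emph{solution} on $[0,T)$, $0<T\le\infty$, is a map
$u\colon\bar\Omega\times[0,T)\to V$ that satisfies \eqref{eq:pde} at every
point, with $u(\omega,\cdot)$ of class $C^1$ for each $\omega$ and
$u(t)\in\mathbf Y$ for each $t$. We call it \emph{regular} if at least one of
the following holds:
\begin{itemize}
\item[(R1)] the curve $t\mapsto u(t)$ is differentiable in
$(\mathbf X,\norm{\cdot}_{p,Q})$, with derivative $u_t(t)$;
\item[(R2)] $u$ is continuous on $\bar\Omega\times[0,T)$.
\end{itemize}
\end{definition}

Condition (R1) is the property on which the proof in \cite{AS} rests (Lemma~3
there). It holds, for instance, whenever $u_t$ is jointly continuous.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:pde}, let $1\le p\le\infty$, let $Q$ be a positive
diagonal matrix, and let $c=\MpQ[F]$. Then any two regular solutions $u,v$ of
\eqref{eq:pde} on $[0,T)$ satisfy
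\begin{equation}\label{eq:main}
\norm{u(t)-v(t)}_{p,Q}\;\le\;e^{ct}\norm{u(0)-v(0)}_{p,Q},
\qquad 0\le t<T.
\end{equation}
\end{theorem}

One lemma precedes the proof. From now on, $\norm{\cdot}$ stands for
$\norm{\cdot}_{p,Q}$.

\begin{lemma}\label{lem:diffusion}
For all $w\in\mathbf Y$ and $h\ge0$, we have $\norm{w}\le\norm{w-hD\Delta w}$.
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, it is enough to show that
$\norm{z}_{L^p}\le\norm{z-a\Delta z}_{L^p}$ for $z=w_i$ and $a=hd_i\ge0$. For
$1\le p<\infty$ and $\epsilon>0$, the function $\varphi(s)=(s^2+\epsilon)^{p/2}$
is smooth and convex. Convexity and Green's identity, in which the boundary term
vanishes, give
\[
\int_\Omega\varphi(z-a\Delta z)-\int_\Omega\varphi(z)
\;\ge\;-a\int_\Omega\varphi'(z)\,\Delta z
\;=\;a\int_\Omega\varphi''(z)\,|\nabla z|^2\;\ge\;0 .
\]
Letting $\epsilon\to0$ proves the claim for finite $p$, and then letting
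$p\to\infty$ proves it for $p=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $u$ and $v$ satisfy (R1); condition (R2) is treated in the Appendix.
Put $w=u-v$ and $G=F(u)-F(v)$, so that $w_t=G+D\Delta w$. Fix $t\in(0,T)$ and let
$0<h<t$. At time $t$, Lemma~\ref{lem:diffusion} and the triangle inequality give
\begin{equation}\label{eq:split}
2\norm{w}\;\le\;\norm{2w-hD\Delta w}
\;=\;\norm{(w+hG)+(w-hw_t)}
\;\le\;\norm{w+hG}+\norm{w-hw_t}.
\end{equation}
At each point of $\bar\Omega$ we have $|w+hG|_{p,Q}\le\Lambda(h)|w|_{p,Q}$, and
$\Lambda(h)=1+ch+o(h)$ as $h\to0^+$. Hence, by \eqref{eq:norm},
\begin{equation}\label{eq:reaction}
\norm{w(t)+hG(t)}\;\le\;(1+ch)\norm{w(t)}+o(h).
\end{equation}
By (R1),
\begin{equation}\label{eq:back}
\norm{w(t)-hw_t(t)}\;\le\;\norm{w(t-h)}+o(h).
\end{equation}
These three inequalities yield $(1-ch)\norm{w(t)}\le\norm{w(t-h)}+o(h)$. Since
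$1-ch=e^{-ch}+o(h)$, the continuous function $r(t)=e^{-ct}\norm{w(t)}$ satisfies
\begin{equation}\label{eq:mono}
r(t)\;\le\;r(t-h)+o(h)\qquad\text{at each }t>0 .
\end{equation}
Let $\epsilon>0$. By \eqref{eq:mono}, the function $r(s)-\epsilon s$ takes larger
values just to the left of any $s>0$. Its maximum on $[0,t]$ is therefore
attained at $s=0$, that is, $r(t)\le r(0)+\epsilon t$. Letting $\epsilon\to0$
gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The reaction term is evaluated at one time only. For solutions satisfying (R1),
the proof therefore applies unchanged to a time-varying $F(x,t)$ that is
Lipschitz in $x$ and has $\MpQ[F(\cdot,t)]\le c$ for all $t$.
\end{remark}

The Jacobian form of the theorem \cite[Theorem~3]{AS} follows.

\begin{corollary}
Under Assumption~\ref{as:pde}, suppose that $V$ is convex, that $F$ is $C^1$, and
that its Jacobian satisfies $\mu_{p,Q}(J_F(x))\le c$ for all $x\in V$. Then
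\eqref{eq:main} holds with this $c$ for any two regular solutions.
\end{corollary}

\begin{proof}
Only \eqref{eq:reaction} has to be checked again. Fix $t$, and let
$K\subseteq V$ be the convex hull of the values of $u(t)$ and $v(t)$; this set is
compact. In the operator norm induced by $|\cdot|_{p,Q}$, the continuous
functions $f_h(x)=(\norm{I+hJ_F(x)}_{\rm op}-1)/h$ decrease to
$\mu_{p,Q}(J_F(x))$ as $h\downarrow0$. Dini's theorem, applied to $\max(f_h,c)$,
gives $\max_K\norm{I+hJ_F}_{\rm op}\le1+ch+o(h)$. Now use the pointwise identity
$w+hG=\int_0^1(I+hJ_F(v+sw))\,w\,ds$.
\end{proof}

\section{Example}\label{sec:example}

We show that the word ``regular'' cannot be deleted from
Theorem~\ref{thm:main}. Take $n=1$, $V=\R$, $F=0$, $D=1$ and $\Omega=(-1,1)$, so
that $c=0$. Let
\[
k(x,t)=x\,t^{-3/2}e^{-x^2/4t}\quad(t>0),\qquad k(x,0)=0 .
\]
This multiple of the $x$-derivative of the heat kernel is a classical source of
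non-uniqueness \cite{Widder}. For each fixed $x$, it is smooth in
$t\in[0,\infty)$, with all derivatives zero at $t=0$. Define
\[
u(\omega,t)=\sum_{j\in\mathbb Z}(-1)^j\,k(\omega-2j,t).
\]
For $\omega\in[-1,1]$ and $j\ne0$ we have $|\omega-2j|\ge1$. So these terms sum to
a smooth function on $[-1,1]\times[0,\infty)$ that vanishes with all its
derivatives at $t=0$. It follows that $u$ is smooth in each variable separately,
and that $u_t=u_{\omega\omega}$ everywhere, both sides being zero at $t=0$. Since
$k$ is odd in $x$, we have $u(\pm2-\omega,t)=u(\omega,t)$, which gives the
Neumann condition at $\pm1$.

Thus $u$ is a solution in the sense of Definition~\ref{def:solution}, and
$u(0)=0$. However, $u(\sqrt t,t)=e^{-1/4}/t+o(1)$ as $t\to0^+$. Taking $v=0$, we
see that \eqref{eq:main} fails for every $p$.

\begin{remark}
Lemma~3 of \cite{AS} asserts that every solution satisfies (R1), and the example
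shows that this is not so. The compactness argument given there uses a
neighborhood of each point $\omega$ that does not depend on $h$, and separate
continuity does not supply one. For this reason we make regularity a hypothesis.
\end{remark}

\section{Diffusive interconnection of ODEs}

Let $L$ be the Laplacian of an undirected weighted graph on $N$ nodes. Thus $L$
is symmetric, its rows sum to zero, and $L_{jk}\le0$ for $j\ne k$. Consider
\begin{equation}\label{eq:network}
\dot u^j=F(u^j)-\sum_{k=1}^N L_{jk}\,Du^k,\qquad u^j\in V,\quad j=1,\dots,N,
\end{equation}
with the norm \eqref{eq:norm} taken over $\{1,\dots,N\}$ with counting measure.
The network theorem of \cite{AS} needs no separate argument.

\begin{theorem}
Let $F$ and $D$ be as in Assumption~\ref{as:pde}, let $L$ be as above, and let
$c=\MpQ[F]$. Then any two solutions of \eqref{eq:network} satisfy
\eqref{eq:main}.
\end{theorem}

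\begin{proof}
Replace $\Delta$ by $-L$ in Section~\ref{sec:main}. Condition (R1) is automatic
in finite dimensions. In Lemma~\ref{lem:diffusion}, Green's identity becomes
\[
\sum_j\varphi'(z^j)(Lz)^j
=\sum_{j<k}(-L_{jk})\bigl(\varphi'(z^j)-\varphi'(z^k)\bigr)(z^j-z^k),
\]
which is nonnegative because $\varphi'$ is increasing. Nothing else changes.
\end{proof}

\section{Appendix}

Here we complete Theorem~\ref{thm:main} for solutions that are only assumed to
satisfy (R2). We use two standard devices: differentiating a maximum at a
maximizing point, and comparing a solution with its translates in time.

\subsection{The case $p=\infty$}

In this norm (R1) implies (R2), so we may assume that $w=u-v$ is jointly
continuous. Then $\norm{w(t)}$ is continuous in $t$, and only \eqref{eq:back}
remains to be proved. Fix $t>0$. The function $w_t(t)$ is continuous on
$\bar\Omega$, by the PDE.

If \eqref{eq:back} fails, there are $\delta>0$ and $h_k\to0^+$ with
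\[
\norm{w(t)-h_kw_t(t)}>\norm{w(t-h_k)}+\delta h_k .
\]
After passing to a subsequence, the left side equals
$z(\omega_k,t)-h_kz_t(\omega_k,t)$, where $z=\pm q_iw_i$ for a fixed index and
sign, and $\omega_k\to\omega_*\in\bar\Omega$. Letting $k\to\infty$ shows that
$z(\omega_*,t)=\norm{w(t)}$, and so $z(\omega_k,t)\le z(\omega_*,t)$. The left
side is therefore at most
\[
z(\omega_*,t)-h_kz_t(\omega_*,t)+o(h_k)
\;=\;z(\omega_*,t-h_k)+o(h_k)
\;\le\;\norm{w(t-h_k)}+o(h_k),
\]
which is a contradiction. \qed

\subsection{The case $p<\infty$}

We show that a solution $u$ satisfying (R2) also satisfies (R1). Fix
$\tau\in(0,T)$, and write $\norm{\cdot}_\infty$ for $\norm{\cdot}_{\infty,I}$.

The function $w(t)=u(t)-u(0)$ satisfies $w_t=G+D\Delta w$ with
$G(t)=F(u(t))+D\Delta u(0)$. By (R2), there is a constant $B$ such that
$\norm{G(t)}_\infty\le B$ on $[0,\tau]$. In the norm $\norm{\cdot}_\infty$,
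inequality \eqref{eq:split} holds for this $w$, and so does \eqref{eq:back}, by
the argument of the previous subsection. Together they show that
$r(t)=\norm{w(t)}_\infty-Bt$ satisfies \eqref{eq:mono} on $(0,\tau]$. As before
$r(t)\le r(0)=0$, so
\[
\norm{u(\delta)-u(0)}_\infty\le B\delta,\qquad 0\le\delta\le\tau .
\]
Now apply the case $p=\infty$ of Theorem~\ref{thm:main} to the solutions
$t\mapsto u(t+\delta)$ and $t\mapsto u(t)$. With $c_\infty=M_{\infty,I}[F]$, we
obtain
\[
\norm{u(t+\delta)-u(t)}_\infty\le e^{c_\infty t}B\delta,
\qquad 0\le t\le t+\delta\le\tau .
\]
So the difference quotients of $u$ in time are uniformly bounded on
$\bar\Omega\times[0,\tau]$. They converge pointwise to $u_t$, and hence in
$L^p(\Omega)$ by bounded convergence. Since $\tau<T$ was arbitrary, (R1) holds.
\qed

\end{document}
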